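# Self-Similar Asymptotics of a Third Order Complementarity Problem and of Its Projection Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the complementarity problem for $T=-d^3/dx^3$ on the half-line, with $u(0)=u'(0)=0$, zero obstacle and zero load. Every solution of the moving boundary problem

$$u\ge 0,\qquad u_t+Tu\ge 0,\qquad u\,(u_t+Tu)=0$$

with square integrable initial value conserves its $L^2$ norm and is asymptotic in $L^2$ to $t^{-1/6}V(x/t^{1/3})$. The profiles $V$ that occur are exactly the square integrable functions obtained by multiplying the square of one fixed Airy function by a nonnegative, nonincreasing step function with jumps only at its zeros. The implicit projection algorithm with any fixed step has asymptotics of the same form, with $V\neq0$ unless the starting point is nonpositive. From every other starting point, it therefore converges weakly but not in norm.

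## 1. Introduction

Obstacle problems of odd order are a standard motivation for general variational inequalities; see the survey [14]. Noor and Al-Shemas [13] take as their model an obstacle problem for $-d^3/dx^3$, and then analyze projection algorithms in $R^n$ under contraction or strong monotonicity hypotheses. This leaves open what such an algorithm, or its continuous time limit, does for the third order operator itself. We answer this question on the half-line, where the operator is skew and has no strong monotonicity.

The implicit form of the algorithm is a proximal point method, so general theory gives weak convergence (Rockafellar [16]). The convergence is strong for odd operators [7]. It can fail to be strong for flows (Baillon [1]) and for iterations (Güler [9]; see also [2, 10] and the recent work of Bauschke and Tung [3, 4]). Those counterexamples use functions, maps or cones constructed for the purpose. None of these results describes the solutions of the third order problem, which in continuous time is an obstacle problem for the linear Korteweg–de Vries equation. We know of no earlier study of its large time behaviour.

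In this paper, we find an explicit infinite dimensional cone of self-similar solutions and prove that every solution is asymptotic to one of them. Thus the constraint $u\ge0$ confines all of the $L^2$ norm to distances of order $t^{1/3}$, although free waves travel distances of order $t$. We obtain the same description of the algorithm, and we determine exactly when it converges in norm.

Several tools are borrowed. Weighted energy identities for the third derivative are due to Kato [11], and the use of scaling to bound a time derivative to Bénilan and Crandall [5]. We pass from the flow to the iteration through almost-orbits [12], in the spirit of [9]. The main new ingredient is a one-sided bound on the energy flux of nonnegative functions (Lemma 4.1).

Section 2 formulates the problem and constructs the profiles. Section 3 gives the algorithm and its basic estimates. The main results are Theorems 4.1–4.3.

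## 2. Formulation and Basic Results

Let $H=L^2(0,\infty)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $K=\{u\in H:u\ge0\}$ and $Tu=-u'''$. We consider the problem

$$u\ge0,\qquad Tu\ge0,\qquad u\,Tu=0,\qquad u(0)=u'(0)=0. \tag{2.1}$$

**Remark 2.1.** This is Example 2.1 of [13] with zero load, zero obstacle, and the right endpoint moved to infinity. The implicit obstacle printed there cannot be retained, since at $x=1$ it requires $u(1)\ge1+u(1)$.

The reaction of the obstacle must be allowed to be a measure. Let $\mathcal X$ be the space of $u\in H^2(0,\infty)$ such that $u(0)=u'(0)=0$ and $u''$ has bounded variation on bounded intervals. We take $u''$ right continuous. For $f\in H$, we write $f\in\mathcal Au$ if

$$u\in K\cap\mathcal X,\qquad \mu:=-u'''-f\ge0,\qquad u\mu=0 ,$$

where $\mu$ is a measure on $(0,\infty)$. Then (2.1) means $0\in\mathcal Au$, and the moving boundary problem is

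$$u_t+\mathcal Au\ni0,\qquad u|_{t=0}=u_0. \tag{2.2}$$

The dilations $(D_su)(x)=s^{-1/6}u(s^{-1/3}x)$, $s>0$, form a strongly continuous unitary group. The operator $\mathcal A$ is positively homogeneous, and

$$f\in\mathcal Au\iff s^{-1}D_sf\in\mathcal AD_su. \tag{2.3}$$

For $w\in\mathcal X$, put

$$\Phi[w]=2ww''-w'^2=(w^2)''-3w'^2 .$$

Then $\Phi[w]$ is integrable, $\Phi[w](0+)=0$, and $d\Phi[w]=2w\,w'''$ as measures.

**Lemma 2.1.** *Let $u,f\in H$, and suppose that $\mu=-u'''-f$ is a nonnegative distribution on $(0,\infty)$.*

*(i) If $I'\Subset I\subset(0,\infty)$ are bounded open intervals, then $u''\in BV(I')$ and*

$$\|u\|_{W^{2,\infty}(I')}\le C\big(\|u\|_{L^2(I)}+\|f\|_{L^2(I)}\big),$$

*where $C$ is unchanged when both intervals are translated.*

*(ii) If also $u\in K\cap C^1[0,\infty)$, $u(0)=u'(0)=0$ and $u\mu=0$, then $f\in\mathcal Au$ and*

$$\|u''\|\le C\|u\|^{1/3}\|f\|^{2/3},\qquad \|u'\|\le C\|u\|^{2/3}\|f\|^{1/3}. \tag{2.4}$$

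**Proof.** (i) Testing with a cutoff function bounds $\mu(I')$, and hence the variation of $u''$ on $I'$. Subtracting from $u$ a threefold primitive of $u'''$ leaves a quadratic polynomial, which is controlled by its $L^2(I')$ norm.

(ii) Summing the squares of the estimates in (i) bounds $u$ in $H^2(1,\infty)$. On $(0,1]$, the function $p(x)=u''(x)+\int_0^xf$ is nonincreasing, and $p(1)$ is controlled by (i).

Suppose that $p(0+)>\|f\|$, possibly with $p(0+)=\infty$. Then $u>0$ just to the right of $0$. Up to the first positive zero of $u$ we have $\mu=0$, so $p$ is a finite constant there. It follows that $u\ge(p(0+)-\|f\|)x^2/2$ on all of $(0,1]$. In every case, therefore, $p(0+)\le\|f\|+C\|u\|$.

Thus $u\in\mathcal X$ and $\|u''\|\le C(\|u\|+\|f\|)$. Applying this to (2.3) and optimizing in $s$ gives the first inequality of (2.4). The second follows from $\|u'\|^2=-\langle u,u''\rangle$. ∎

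In particular, $u=0$ is the only solution of (2.1).

**Lemma 2.2.** *The operator $\mathcal A$ is maximal monotone, its domain is dense in $K$, and $\langle f,u\rangle=0$ whenever $f\in\mathcal Au$.*

**Proof.** Let $f_i\in\mathcal Au_i$, $i=1,2$, with reactions $\mu_i$. Since $\Phi[u_1-u_2]$ is integrable, it tends to zero along some sequence tending to infinity. Integrating its derivative gives

$$\langle f_1-f_2,u_1-u_2\rangle=\int u_2\,d\mu_1+\int u_1\,d\mu_2\ge0 .$$

The choice $u_2=f_2=0$ gives $\langle f_1,u_1\rangle=0$. The domain contains every nonnegative $w\in H^3$ with $w(0)=w'(0)=0$, since $-w'''\in\mathcal Aw$. Hence it is dense in $K$.

It remains to solve $g\in u+\mathcal Au$ for a given $g\in H$. Let $T_0$ be $T$ on $\{w\in H^3:w(0)=w'(0)=0\}$. Then $\langle T_0w,w\rangle=0$. Also $I+T_0$ is onto: solve $w-w'''=g$ on the line by the Fourier transform, and correct the boundary values with $e^{-x/2}\cos(\sqrt3x/2)$ and $e^{-x/2}\sin(\sqrt3x/2)$.

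So $T_0$ is maximal monotone, and it remains so after the addition of a monotone Lipschitz map [6]. Hence there are $w_k$ with

$$w_k+T_0w_k-kw_k^-=g,\qquad w^-=\max(-w,0).$$

Multiplication by $w_k$ and by $e^{-x}w_k$ gives

$$\|w_k\|^2+k\|w_k^-\|^2=\langle g,w_k\rangle,\qquad \tfrac32\int e^{-x}w_k'^2\le\|g\|^2 .$$

A weak cluster point $u$ therefore lies in $K\cap H^1(0,1)$ and has $u(0)=0$. With $f=g-u$, we have $\langle f,u\rangle\ge0$ and $\mu=-u'''-f\ge0$. By Lemma 2.1(i), $u\in H^2(1,\infty)$.

Since $u''+\int_0^xf$ is nonincreasing, $u''$ is bounded below on $(0,1)$. So $u'(0+)$ exists in $[-\infty,\infty)$, and it is nonnegative because $u\ge0=u(0)$. Hence $u''\in L^1(0,1)$, and monotonicity gives $xu''(x)\to0$ as $x\to0$. Thus $\Phi[u](0+)=-u'(0)^2$, and integration of $d\Phi[u]$ yields

$$u'(0)^2+2\langle f,u\rangle+2\int u\,d\mu=0 .$$

All three terms are nonnegative, so all vanish. Lemma 2.1(ii) now gives $f\in\mathcal Au$. ∎

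By [6, Theorem 3.1], for $u_0$ in the domain of $\mathcal A$ there is a unique Lipschitz function $u(t)=S(t)u_0$ satisfying (2.2) for almost every $t$. The maps $S(t)$ extend to a semigroup of nonexpansive maps of $K$, and we call $S(t)u_0$ the solution of (2.2) for every $u_0\in K$. Lemma 2.2 and (2.3) give

$$\|S(t)u_0\|=\|u_0\|,\qquad D_sS(t)=S(st)D_s. \tag{2.5}$$

**Example 2.1.** We construct the self-similar solutions. Put

$$\Lambda V=\tfrac13yV'+\tfrac16V,\qquad \mathcal LV=-V'''-\Lambda V,$$

so that $\partial_tD_tV=-t^{-1}D_t\Lambda V$. Let $\phi$ solve the Airy equation

$$\phi''+\tfrac1{12}y\phi=0,\qquad\phi(0)=0,\quad\phi'(0)=1 .$$

It is a multiple of $\sqrt y\,J_{1/3}\big((y/3)^{3/2}\big)$. Let $0=y_0<y_1<\cdots$ be its nonnegative zeros, and let $I_j=(y_{j-1},y_j)$. The classical asymptotics of Bessel functions [15, §10.17] give

$$|\phi(y)|\le Cy^{-1/4},\qquad \phi'(y_j)^2\ge c\,y_j^{1/2},\qquad \int_{I_j}\phi^4\asymp \frac1j. \tag{2.6}$$

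We define the closed convex cone

$$\mathcal C=\Big\{\sum_{j\ge1}c_j\,\phi^2\,\mathbf 1_{I_j}\ :\ c_1\ge c_2\ge\cdots\ge0,\ \ \sum_{j\ge1}\frac{c_j^2}{j}<\infty\Big\}\subset K .$$

Differentiation gives $\mathcal L(\phi^2)=0$, which is the classical equation for products of Airy functions [15, §9.11]. Hence, for arbitrary coefficients,

$$\mathcal L\Big(\sum_j c_j\phi^2\mathbf 1_{I_j}\Big)=2\sum_j(c_j-c_{j+1})\,\phi'(y_j)^2\,\delta_{y_j}. \tag{2.7}$$

If $V\in\mathcal C$ has compact support, (2.7) shows that $\Lambda V\in\mathcal AV$. By (2.3), $D_tV$ then solves the evolution equation. Such $V$ are dense in $\mathcal C$, so

$$S(t)D_sV=D_{s+t}V\qquad\text{for all }V\in\mathcal C,\ s>0,\ t\ge0. \tag{2.8}$$

These solutions touch the obstacle along the curves $x=y_jt^{1/3}$.

## 3. Iterative Algorithms

By Lemma 2.2, the resolvents $R_\rho=(I+\rho\mathcal A)^{-1}$ are nonexpansive maps of $H$ into $K$.

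**ALGORITHM 3.1.** Fix $\rho>0$ and $u_0\in H$. For $n\ge0$, let $u_{n+1}=R_\rho u_n$. That is, $u_{n+1}$ is the element of $\mathcal X$ for which

$$u_{n+1}\ge0,\qquad u_{n+1}-u_n+\rho Tu_{n+1}\ge0,\qquad u_{n+1}\,(u_{n+1}-u_n+\rho Tu_{n+1})=0 .$$

**Remark 3.1.** This is the complementarity form of $u_{n+1}=P_K[u_n-\rho Tu_{n+1}]$. In the notation of [13], it is Algorithm 3.2 with $g=E=I$, $m=A=q=0$ and $L=M=T$. A nontriangular $L$ is allowed there, at the price of solving a subproblem in each step.

By (2.3), $D_sR_\rho=R_{s\rho}D_s$. We may therefore take $\rho=1$ in all proofs, and we do so in the rest of this section. We use the following estimates.

**Lemma 3.1** (Crandall and Liggett [8, proof of Theorem I]). *Let $f\in\mathcal Av$ and $\lambda\ge1$, and let $k\ge l\ge1$ be integers. Then*

$$\|R_1^kv-R_\lambda^lv\|\le\Big(2|k-\lambda l|+\sqrt{k(\lambda-1)}+\sqrt{\lambda l(\lambda-1)}\Big)\|f\|, \tag{3.1}$$

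$$\|R_1^kv-S(k)v\|\le2\sqrt k\,\|f\|. \tag{3.2}$$

Write $d_n=u_n-u_{n-1}$, so that $-d_n\in\mathcal Au_n$, and put $X_n=\int xu_n^2\,dx$.

**Lemma 3.2.** *For $n\ge1$,*

$$\|u_n\|^2+\|d_n\|^2=\|u_{n-1}\|^2,\qquad \|d_{n+1}\|^2+\|d_{n+1}-d_n\|^2\le\|d_n\|^2, \tag{3.3}$$

$$\|d_n\|\le Cn^{-1/2},\qquad\|u_n''\|+\|u_n'\|^2\le Cn^{-1/3}, \tag{3.4}$$

$$X_n\le X_{n-1}+3\|u_n'\|^2, \tag{3.5}$$

*where $C$ depends only on $\|u_0\|$.*

**Proof.** By Lemma 2.2, $\langle d_n,u_n\rangle=0$ and $\langle d_n-d_{n+1},d_{n+1}\rangle\ge0$. This gives (3.3), and hence $n\|d_n\|^2\le\|u_0\|^2$. Now (3.4) follows from (2.4). Finally,

$$\int_x^\infty(u_n^2-u_{n-1}^2)\le2\int_x^\infty u_nd_n=-\Phi[u_n](x),$$

and integration in $x$ gives (3.5). ∎

Let $\hat u(t)$ be the piecewise linear interpolant with $\hat u(k)=u_k$, and put $U_n=D_{1/n}u_n$. The next lemma shows that the rescaled iterates vary slowly.

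**Lemma 3.3.** *Let $0\le u_0\in C_c^\infty(0,\infty)$, let $n$ be large, and put $\varepsilon=n^{-4/15}$. Then*

$$\|D_{1/t}\hat u(t)-U_n\|\le C\varepsilon^{1/4}\qquad\text{for } n\le t\le(1+\varepsilon)n,$$

*where $C$ depends only on $u_0$.*

**Proof.** Put $\lambda=t/n$ and $e(l)=\|u_{\lfloor\lambda l\rfloor}-D_\lambda u_l\|$. Then $e(0)\le C\varepsilon$. For integers $l<l'$, put $k=\lfloor\lambda l\rfloor$ and $k'=\lfloor\lambda l'\rfloor$, so that $k'-k\ge l'-l$. Since $D_\lambda u_{l'}=R_\lambda^{l'-l}D_\lambda u_l$,

$$e(l')\le e(l)+\|R_1^{k'-k}u_k-R_\lambda^{l'-l}u_k\| .$$

First take $l=0$ and $l'=l_0=\lceil\varepsilon^{-1/2}\rceil$. Here $|k'-\lambda l_0|\le\varepsilon l_0$, so (3.1) with $f=-u_0'''$ gives $e(l_0)\le C\varepsilon^{1/4}$.

Next take $l_0\le l<l'\le2l$. Here $|(k'-k)-\lambda(l'-l)|<1$, so (3.1) with $f=-d_k$ and (3.4) give

$$e(l')\le e(l)+C(l^{-1/2}+\varepsilon^{1/2}).$$

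Doubling $l$ from $l_0$ up to $n$, with a shorter last step if necessary, we obtain

$$e(n)\le C(\varepsilon^{1/4}+\varepsilon^{1/2}\log n)\le C\varepsilon^{1/4}.$$

The lemma follows, because $e(n)=\|D_{1/t}u_{\lfloor t\rfloor}-U_n\|$ and $\|\hat u(t)-u_{\lfloor t\rfloor}\|\le Cn^{-1/2}$. ∎

## 4. Convergence Analysis

The function $F$ below is the flux of energy towards the origin in the variable $y=x/t^{1/3}$. The lemma says that a nonnegative function can carry little energy in the opposite direction.

**Lemma 4.1.** *Let $U\in K\cap\mathcal X$ and $h\in H$ satisfy $\mu=\mathcal LU+h\ge0$. Put*

$$F=(U^2)''-3U'^2+\tfrac13yU^2. \tag{4.1}$$

*(i) We have $9\|U'\|^2\le\int yU^2\,dy+6y_1\|U\|\,\|h\|$.*

*(ii) If $U\mu=0$, then for every $z>0$,*

$$F(z)=2\int_0^zUh\,dy\ \ge\ -2\sqrt{y_1}\,\|h\|\,U(z).$$

**Proof.** We have $F(0+)=0$ and

$$dF=-2U\,\mathcal LU=2Uh\,dy-2U\mu. \tag{4.2}$$

At a zero of $U$ we have $U'=0$, and so $F=0$. Where $U>0$, the function $r=\sqrt U$ satisfies

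$$F=4r^3\big(r''+\tfrac1{12}yr\big).$$

We claim that $F$ cannot be negative throughout an interval $[a,a+y_1]$ with $a>0$. If it were, then $r>0$ there, and Sturm's argument with $\psi(y)=\phi(y-a)$ would give

$$0>\int_a^{a+y_1}\psi\big(r''+\tfrac1{12}yr\big)=r(a)+|\phi'(y_1)|\,r(a+y_1)+\frac a{12}\int_a^{a+y_1}r\psi>0 .$$

(i) For each $z>0$ there is thus a $b\in[z,z+y_1]$ with $F(b)\ge0$. By (4.2),

$$F(z)\ge-2\int_z^{z+y_1}|Uh| .$$

Integrating in $z$ and using (4.1) gives the assertion.

(ii) The identity follows from (4.2), and it shows that $F$ is continuous. Suppose that $F(z)<0$, and let $(a,b)$ be the component of $\{F<0\}$ containing $z$. Then $b-a\le y_1$ and

$$F(z)=2\int_a^zUh=-2\int_z^bUh .$$

On $(a,b)$ the function $r$ is concave. Hence $U\le U(z)$ on at least one of the intervals $(a,z)$ and $(z,b)$. The Cauchy–Schwarz inequality on that interval completes the proof. ∎

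**Theorem 4.1.** *For every $u_0\in K$ there is a $V\in\mathcal C$ with $\|V\|=\|u_0\|$ such that*

$$\lim_{t\to\infty}\|S(t)u_0-D_tV\|=0 .$$

*The map $u_0\mapsto V$ is a nonexpansive retraction of $K$ onto $\mathcal C$.*

**Proof.** The maps $D_{1/t}S(t)$ are nonexpansive and $\mathcal C$ is closed. It therefore suffices to prove that $D_{1/t}S(t)u_0$ converges to an element of $\mathcal C$ when $0\le u_0\in C_c^\infty(0,\infty)$. The other assertions then follow from (2.5) and (2.8).

For $\tau\ge0$, put

$$U(\tau)=D_{e^{-\tau}}S(e^\tau)u_0=S(1)D_{e^{-\tau}}u_0 .$$

The last expression shows that $U$ is Lipschitz with constant $\kappa=\|\Lambda u_0\|$. So $h=U_\tau$ exists almost everywhere, and $\|h\|\le\kappa$. The chain rule and (2.3) give $\Lambda U-h\in\mathcal AU$ for almost every $\tau$. Hence Lemma 4.1(ii) applies at almost every $\tau$.

*Step 1. No energy escapes to infinity.* Let $V_j=\phi^2\mathbf 1_{(0,y_j)}$. Since $V_j\in\mathcal X$ has compact support, integration by parts gives $\int V_j\,\mathcal LU=-\int U\,\mathcal LV_j$. By (2.7),

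$$\frac d{d\tau}\langle U,V_j\rangle\ge-\int V_j\,\mathcal LU=2\phi'(y_j)^2\,U(y_j,\tau).$$

With (2.6), this yields

$$\int_0^\infty U(y_j,\tau)\,d\tau\le\frac{\|u_0\|\,\|V_j\|}{2\phi'(y_j)^2}\le C\Big(\frac{\log(2+y_j)}{y_j}\Big)^{1/2}. \tag{4.3}$$

Since $\|U\|$ is constant, Lemma 4.1(ii) gives

$$\frac d{d\tau}\int_{y_j}^\infty U^2=-F(y_j)\le2\sqrt{y_1}\,\kappa\,U(y_j,\tau).$$

Integrating and using (4.3), we see that $\sup_\tau\int_{y_j}^\infty U^2\to0$ as $j\to\infty$.

*Step 2. Compactness.* By Lemma 4.1(ii), $|F|\le2\kappa\|u_0\|$. Testing (4.1) with a nonnegative cutoff equal to $1$ on $[0,b]$ bounds $U(\tau)$ in $H^1(0,b)$, for each $b$. Lemma 2.1(i) with $f=\Lambda U-h$ then bounds $U(\tau)$ in $W^{2,\infty}$ on compact subsets of $(0,\infty)$. These bounds are uniform for almost all $\tau$, and hence for all $\tau$.

Together with Step 1, they show that the closure $Z$ of $\{U(\tau):\tau\ge0\}$ in $H$ is compact. On $Z$, convergence in $H$ implies locally uniform convergence on $[0,\infty)$ and local $C^1$ convergence on $(0,\infty)$. By weak compactness of the functions $h$, every $W\in Z$ satisfies

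$$\mathcal LW+h_W\ge0\qquad\text{for some }h_W\in H. \tag{4.4}$$

*Step 3. The set $Z$ meets $\mathcal C$.* Following Krylov and Bogolyubov, let $\pi$ be a weak cluster point, as $N\to\infty$, of the probability measures $N^{-1}\int_0^N\delta_{U(\tau)}\,d\tau$ on $Z$. Put

$$E(y)=\int_ZW(y)^2\,d\pi(W),\qquad Q(y)=\int_ZW'(y)^2\,d\pi(W).$$

The function $E$ is continuous on $[0,\infty)$. By the boundary condition and (4.3), $E(y_j)=0$ for all $j\ge0$.

Since $F(y)=\frac d{d\tau}\int_0^yU^2$, the time averages of $F$ tend to zero uniformly. Averaging (4.1) gives

$$E''-3Q+\tfrac13yE=0$$

in distributions. As $Q$ is continuous, $E\in C^2(0,\infty)$.

Let $(a,b)$ be a component of $\{E>0\}$. It lies in some $I_j$. On it put $r=E^{1/4}$. Using $E'=2\int_Z WW'\,d\pi$, we rewrite the last equation as

$$4r^3\big(r''+\tfrac1{12}yr\big)=3\int_Z\Big(W'-\frac{2r'}{r}W\Big)^2d\pi(W)\ge0. \tag{4.5}$$

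With $\psi=|\phi|$, the Wronskian $\omega=r'\psi-r\psi'$ is therefore nondecreasing on $(a,b)$. Since $r(a)=0$, there are points tending to $a$ at which $r'>0$, and at these points $\omega\ge-r\psi'\to0$. So $\omega\ge0$. The same argument at $b$ gives $\omega\le0$.

Hence $r$ is a positive multiple of $\psi$, $(a,b)=I_j$, and both sides of (4.5) vanish. Fix any $V$ in the support of $\pi$. It satisfies $V'=2(\phi'/\phi)V$ on each $I_j$ where $E>0$, and it vanishes on the other $I_j$. Thus $V=\sum c_j\phi^2\mathbf 1_{I_j}$ with $c_j\ge0$. By (4.4), the atoms in (2.7) are nonnegative, so $c_j\ge c_{j+1}$. Therefore $V\in\mathcal C\cap Z$.

*Step 4. Convergence.* By (2.8), the quantity $\|U(\tau)-V\|=\|S(e^\tau)u_0-D_{e^\tau}V\|$ is nonincreasing. Its infimum is zero, because $V\in Z$. ∎

We now turn to the algorithm. The estimates (3.2) and (3.4) bound its deviation from the flow between steps $n$ and $2n$ only by a constant. We use Lemma 4.1(i) to gain a power of $n$.

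**Theorem 4.2.** *For every $\rho>0$ and $u_0\in H$ there is a $V\in\mathcal C$ such that the iterates of Algorithm 3.1 satisfy*

$$\lim_{n\to\infty}\|u_n-D_{n\rho}V\|=0 .$$

**Proof.** Take $\rho=1$. A shift of the index does not affect the assertion, so we may assume $u_0\in K$. By density and nonexpansiveness, we may further assume $0\le u_0\in C_c^\infty(0,\infty)$. Constants below depend on $u_0$.

*Step 1. An averaged iterate.* Let $n$ be large, and put $\varepsilon=n^{-4/15}$, $m=\lfloor\varepsilon n\rfloor$ and $\theta=\log(1+m/n)\asymp\varepsilon$. Define

$$\hat U(t)=D_{1/t}\hat u(t),\qquad W=\frac1\theta\int_n^{n+m}\hat U(t)\,\frac{dt}t\ \in K\cap\mathcal X .$$

Let $\hat d$ be the piecewise linear interpolant of the $d_k$. Since $u_k'''\le d_k$, we have $\hat u'''\le\hat d$, and so

$$t\,\partial_t\hat U+\mathcal L\hat U\ge t\,D_{1/t}(\hat u_t-\hat d).$$

Consequently $\mathcal LW+h\ge0$, where

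$$\theta h=U_{n+m}-U_n-\int_n^{n+m}D_{1/t}(\hat u_t-\hat d)\,dt .$$

On $(k-1,k)$ we have $\|\hat u_t-\hat d\|\le\|d_k-d_{k-1}\|$. By (3.3) and (3.4),

$$\sum_{k=n+1}^{n+m}\|d_k-d_{k-1}\|\le\sqrt m\,\|d_n\|\le C .$$

Hence $\|h\|\le C/\varepsilon$.

*Step 2. Improved decay of the derivative.* Lemma 3.3 gives $\|W-U_n\|\le C\varepsilon^{1/4}$, and (3.4) gives $\|W''\|+\|U_n''\|\le Cn^{1/3}$. Therefore

$$\|U_n'\|^2-\|W'\|^2=\langle W-U_n,\,W''+U_n''\rangle\le C\varepsilon^{1/4}n^{1/3}.$$

By convexity, (3.4) and (3.5),

$$\int yW^2\le n^{-1/3}\max_{n\le k\le n+m}X_k\le n^{-1/3}X_n+C\varepsilon n^{1/3}.$$

We apply Lemma 4.1(i) to $W$. Since $\|U_n'\|^2=n^{2/3}\|u_n'\|^2$ and $\varepsilon^{1/4}n^{1/3}=\varepsilon^{-1}=n^{4/15}$, we obtain

$$3\|u_n'\|^2\le\frac{X_n}{3n}+C_0n^{-2/5}. \tag{4.6}$$

With (3.5), this gives

$$\Big(1-\frac1{3n}\Big)X_n\le X_{n-1}+C_0n^{-2/5}.$$

Now $(n-1)^{3/5}\le n^{3/5}-\frac35n^{-2/5}$. Induction therefore gives $X_n\le Bn^{3/5}$, provided that $B\ge15C_0/4$ is large enough to cover the initial indices. Returning to (4.6), we conclude that

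$$\|u_n'\|\le Cn^{-1/5}. \tag{4.7}$$

*Step 3. Comparison with the flow.* Extend $u_n$ by zero to $x<0$. Let $v$ be its convolution with $\ell^{-1}\eta(\cdot/\ell)$, where $\ell=n^{1/6}$ and $\eta\in C_c^\infty(0,1)$ is a fixed probability density. Then $-v'''\in\mathcal Av$, and

$$\|v-u_n\|\le\ell\|u_n'\|,\qquad \|v'''\|\le C\ell^{-2}\|u_n'\| .$$

For $1\le k\le n$, (3.2) and (4.7) give

$$\|u_{n+k}-S(k)u_n\|\le2\|v-u_n\|+2\sqrt n\,\|v'''\|\le Cn^{1/6}\|u_n'\|\le Cn^{-1/30}.$$

We apply this at $n,2n,4n,\dots$ and use the nonexpansiveness of $S$. The errors form a geometric series, so

$$\sup_{N\ge n}\|u_N-S(N-n)u_n\|\le Cn^{-1/30}.$$

By Theorem 4.1, there is a $V^{(n)}\in\mathcal C$ with $\limsup_{N\to\infty}\|U_N-V^{(n)}\|\le Cn^{-1/30}$. Since $n$ is arbitrarily large, $(U_N)$ is a Cauchy sequence, and its limit lies in $\mathcal C$. ∎

By (3.3), the algorithm loses norm, unlike the flow. The last theorem shows that it loses all of it only in the trivial case.

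**Theorem 4.3.** *Fix $\rho>0$. The profiles $V$ that occur in Theorem 4.2 are dense in $\mathcal C$, and $V=0$ if and only if $u_0\le0$. If $u_0\le0$, then $u_1=0$. For every other $u_0\in H$, Algorithm 3.1 converges weakly to the solution $0$ of (2.1), but does not converge in norm.*

**Proof.** Take $\rho=1$, and denote the profile of $u_0$ by $\Pi u_0$. The map $\Pi$ is nonexpansive and positively homogeneous, and $\|\Pi u_0\|=\lim\|u_n\|$. Since $D_tV\to0$ weakly for every $V\in H$, the iterates always converge weakly to $0$.

Let $V\in\mathcal C$ have compact support, and let $t\ge1$ be an integer. By (2.3), (2.8) and (3.2),

$$\|R_1^tD_tV-D_{2t}V\|\le2t^{-1/2}\|\Lambda V\| .$$

Summing over $t,2t,4t,\dots$ gives

$$\|\Pi D_tV-V\|\le C\|\Lambda V\|\,t^{-1/2}. \tag{4.8}$$

This proves the density.

Now fix $V=V_1/\|V_1\|$, where $V_1=\phi^2\mathbf 1_{I_1}$. Suppose that $v\in K$, $\|v\|=1$ and $\Pi v=0$. With $s=\langle v,D_tV\rangle\ge0$, (4.8) gives

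$$\sqrt{1-s^2}=\|D_tV-sv\|\ge\|\Pi D_tV\|\ge1-Ct^{-1/2},$$

so $s\le Ct^{-1/4}$. Take $t=8^i$, $i\ge0$. On the interval $[2^iy_1/3,\,2^{i+1}y_1/3]$ we have $D_tV\ge c\,2^{-i/2}$, so the integral of $v$ over this interval is at most $C2^{-i/4}$. We sum over $i$ and use the Cauchy–Schwarz inequality on $(0,y_1/3)$. By homogeneity,

$$\|v\|_{L^1}\le C\|v\|\qquad\text{whenever }v\in K,\ \Pi v=0, \tag{4.9}$$

with an absolute constant $C$.

Suppose that $\Pi u_0=0$. Then (4.9) applies to every $u_n$ with $n\ge1$. Combining it with

$$\|u_n\|^2\le\|u_n\|_{L^1}\|u_n\|_\infty,\qquad \|u_n\|_\infty^2\le2\|u_n\|\,\|u_n'\|,$$

we get $\|u_n\|\le C\|u_n'\|$. By (2.4), $\|u_n\|\le C\|d_n\|$. So (3.3) shows that $\|u_n\|$ decays geometrically.

Let $z(x)=x\chi(x/\ell)$, where $\chi\ge0$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. Since $d_n\ge u_n'''$ and $z(0)=u_n(0)=u_n'(0)=0$, integration by parts gives $\langle d_n,z\rangle\ge-\langle u_n,z'''\rangle$. Summing over $n\ge2$, we obtain

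$$\int_0^\ell xu_1\,dx\le\langle u_1,z\rangle\le\|z'''\|\sum_{n\ge2}\|u_n\|\le C\ell^{-3/2}.$$

Letting $\ell\to\infty$ gives $u_1=0$. Conversely, $u_1=0$ implies $\Pi u_0=0$. Finally, $u_1=0$ means $u_0\in\mathcal A0$, that is, $u_0\le0$. ∎

**Remark 4.1.** Averaging does not restore norm convergence. By Theorem 4.2,

$$D_{1/(n\rho)}\Big(\frac1n\sum_{k=1}^nu_k\Big)\to\int_0^1D_sV\,ds\quad\text{in }H,$$

and the limit is nonzero when $V\ne0$, because $V\ge0$. Failure of norm convergence for Cesàro means was obtained by special constructions in [3, 4]. For problem (2.1) it occurs for every fixed step and every starting point with nonzero positive part.

**Remark 4.2.** The theorems identify the form of the limit, but they give neither a formula for the weights $c_j$ in terms of $u_0$ nor a rate of approach. The proofs rely on the reduction of the third order flux to a second order expression in $\sqrt U$, and they do not cover higher odd orders.
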